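# Tolerating Honest Mistakes in Recursive Debate

Claude

*Autonomous unpublished manuscript*

## Abstract

Prover-estimator debate avoids obfuscated arguments on problems with a $\rho$-stable decomposition of depth $d$. Its best known successor gives a worst-case guarantee from $O(\rho^d)$ human judgments, which is optimal. Both results assume that the honest prover is right about every one of exponentially many subclaims. We remove this assumption. In our protocol the honest prover may be mistaken, without knowing where, about a $\theta/\rho$ fraction of the evidence at every level, for any $\theta<1$. For $\theta$ up to order $(d\log d)^{-2}$ the cost remains $O(\rho^d)$. For constant $\theta$ and debaters that can be reset, the optimal cost is $R^d$ with $R=(1+o(1))\rho/(1-\theta+\theta\ln\theta)$ as $\rho\to\infty$. We prove both the upper and the lower bound.

## 1 Introduction

Debate is a proposal for supervising AI systems on tasks that people cannot check directly [ICA18]. One system, Alice, defends an answer by splitting it into subclaims, and a second system, Bob, attacks it. The splitting continues until a human can settle what remains. A dishonest Alice can exploit this process by hiding a false subclaim where nobody can find it [Bar20].

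Brown-Cohen, Irving, Piliouras, Chen, Li and Xun [BIP+25] showed how to handle such obfuscation when each step is *$\rho$-stable*. Roughly, this means that overturning a claim requires overturning a $1/\rho$ fraction of its evidence. Their main theorem gives an average-case reward gap of $\rho^{-(d+1)}$ at depth $d$. Li, Xun, Chen and Brown-Cohen [LXCB26] then gave a protocol that follows one random path and catches every false answer with probability at least $\rho^{-d}$. Thus $O(\rho^d)$ human judgments suffice, and they proved that this many are necessary.

Both theorems ask a great deal of the honest prover. An argument of width $q$ has $q^d$ leaves, and she must be right about all of them. Consider an AI that certifies a large software release. Each conclusion rests on many checks, and each check rests on many smaller ones. A competent author will misread a few of them. This is the very reason for wanting a stable argument, yet neither theorem covers such an author.

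The gap cannot be closed by counting lost debates. A liar needs only a $\rho^{-d}$ fraction of her leaves to be false. An honest prover who is mistaken about one percent of her evidence at each level may have a $1-0.99^d$ fraction of false leaves. She then loses far more single-path debates than the liar does.

**Our Approach.** We *audit* the argument. An audit of a claim begins with a small allowance of probes, each of which audits a random subclaim under a time limit. A probe that runs out of time can earn the audit a batch of further probes. On a well-supported claim the allowance is soon exhausted. On a false claim it grows forever with noticeable probability. The verdict therefore depends on how the errors are arranged in the tree, and not on their number.

**Our Results.** We call a claim *$\theta$-reliable* if it is stably defended and all but a $\theta/\rho$ fraction of its subclaims are again $\theta$-reliable. Nothing is assumed about the other subclaims. The earlier hypotheses give the case $\theta=0$. Put
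$$h(\theta)=1-\theta+\theta\ln\theta,\qquad h(0)=1.$$

1. **Tolerance at no extra cost.** For $\theta$ up to order $(d\log d)^{-2}$, a constant worst-case gap takes $O(\rho^d)$ human judgments and $O(d\rho^d)$ rounds. These are the bounds that [LXCB26] obtain for a perfect prover, and our soundness also holds against every adaptive prover.
2. **Constant tolerance.** Every $\theta<1$ can be tolerated at a cost $R^d$, with $R$ independent of the width. For resettable debaters, $R=(\rho+O_\theta(\rho^{7/8}))/h(\theta)$.
3. **Optimality.** Every black-box protocol needs $R\ge(\rho-2)/h(\theta)$. Moreover, for $\rho\ge2$ and unrestricted width, cost $O(\rho^d)$ forces $\theta=O(1/(d\log d))$.

## 2 Related work

The closest work is [BIP+25] and [LXCB26]. We take the setting and the stability condition from the first. From the second we take the random descent guided by a dual solution to the fractional block sensitivity program; see also [Aar08, KT16]. Springer and van Wijland [SvW26] make the estimator of [BIP+25] constructive and polynomial in the width, under an optimization assumption on the gates. In all three papers, completeness is proved for a prover who answers every subclaim correctly.

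Doubly-efficient debate [BIP24] has the debaters run the entire computation. So does the honest prover in the single-prover protocols for robust computations of [CKX26, GKRX26]. The latter paper studies provers that can be rewound.

Several of our tools are classical. The question is a recursive form of tolerant testing [PRR06], and controlling errors by a vote at each level goes back to von Neumann [vN56]. An audit is a nested version of Wald's sequential test [Wal45]. Our damping step is in the spirit of the coverage estimator of [KLM89]. The lower bound uses broadcasting on trees and a level-by-level information inequality, as in [ES99, EKPS00], here applied to adaptive queries. Growth rates of query complexity under recursion are studied in general in [AB26].

## 3 Preliminaries

We write $[q]=\{1,\dots,q\}$. The divergence $\mathrm{KL}$ uses natural logarithms. Since $h(1)=h'(1)=0$ and $h''\ge1$ on $(0,1]$, we have $h(\theta)\ge(1-\theta)^2/2$.

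Human judgment is an oracle $\mathcal O$. On input $x$, Alice announces an answer $A(x)$ for a language $L$. She and Bob then interact with a verifier that has trusted randomness. The payoff $V$ is $1$ if Alice wins and $0$ otherwise, and Bob receives $-V$. We treat sampling as exact; finite precision changes the probabilities by an arbitrarily small amount.

Strategies may be computationally unbounded and may depend on the whole history. A debater is *resettable* if its reply about a claim depends only on $x$ and on the branch leading to that claim. This describes a model evaluated in a fresh context, as Alice is in the last round of [BIP+25].

## 4 Recursively decomposable problems

We state the semantics of a decomposition explicitly, following [LXCB26].

**Definition 4.1 (Decomposition).** In a decomposition of depth $d\ge1$ and width $q$, each query $y$ has a level in $\{0,\dots,d\}$ and a correct answer $z(y)\in\{0,1\}$. At level $0$, one call to $\mathcal O$ determines $z(y)$. Given $y$ and queries $y_1,\dots,y_q$ one level lower, an efficient machine $M_D$ either declares the split illegal or computes a function $f:\{0,1\}^q\to\{0,1\}$ with
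$$f(z(y_1),\dots,z(y_q))=z(y).$$
A *claim* is a pair $(y,\hat z)$, and it is *true* if $\hat z=z(y)$. Alice's answer determines a *root claim* at level $d$, which is false whenever $A(x)\ne L(x)$.

The implicit proofs of [BIP+25] fit this definition. The proof is fixed by evaluating Alice without context, correct answers are taken relative to it, and the root claim says that it verifies.

**Definition 4.2 (Defense).** A *defense* of $(y,\hat z)$ consists of subclaims $(y_i,\hat z_i)_{i\in[q]}$ and a distribution $\pi$ on $[q]$, whose values we call weights. For a fixed $\rho\ge1$, it is *valid* if the split is legal and
$$f(z)\ne\hat z\quad\Longrightarrow\quad \pi\{i:z_i\ne\hat z_i\}\ge1/\rho\qquad\text{for all }z\in\{0,1\}^q .$$
A vector $z$ violating this condition is a *correct objection*.

The verifier checks an objection with one evaluation of $f$. *Honest Bob* makes a correct objection whenever one exists. This takes $2^q$ evaluations in general, and only a sort for unweighted threshold gates.

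Every $\rho$-stable step has a valid defense [LXCB26]. Indeed, suppose $f(\hat z_1,\dots,\hat z_q)=\hat z$. Stability in the sense of [BIP+25] implies that every distribution on $\{z:f(z)\ne\hat z\}$ changes some coordinate with probability at least $1/\rho$. The minimax theorem then supplies $\pi$, which linear programming finds in time $2^{O(q)}$.

An *argument* is a fixed tree of claims and defenses below the root claim. Alice produces its parts only on demand.

**Definition 4.3 (Reliability).** A leaf of an argument is *$\theta$-reliable* if it is true. Any other claim is *$\theta$-reliable* if its defense is valid and its subclaims that are not $\theta$-reliable have total weight at most $\theta/\rho$.

A valid defense of a false claim puts weight at least $1/\rho$ on false subclaims, as one sees by taking $z$ to be the correct answers. By induction, reliable claims are true when $\theta<1$. At $\theta=1$ this can fail, so $\theta<1$ is the largest possible range.

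A provable, $\rho$-stable decomposition in the sense of [BIP+25] or [LXCB26] gives a $0$-reliable root. For $\theta>0$, the unreliable subclaims may be false, unstable or malformed, and Alice need not know which ones they are.

## 5 The Audit Debate Protocol

### 5.1 The protocol

The verifier keeps an internal clock, measured in *ticks*. To *stall* is to spend ticks forever. The symbol $\bot$ counts as a false claim at every level. Parameters are set in Appendix A.

> **Descent of $t$ steps.** Repeat $t$ times. Alice defends the current claim and Bob may object. If the split is illegal or the objection is correct, move to $\bot$ and stay there. Otherwise move to a subclaim sampled from $\pi$.
>
> **Audit of a claim at level $kt$.** Spend one tick, and stall if the claim is $\bot$.
> - If $k=0$: with probability $\delta$, wait $1/\delta$ ticks, query $\mathcal O$, and stall if the claim is false. Unless stalled, halt.
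> - If $k\ge1$: set a counter to $\lfloor m\rfloor$ or $\lceil m\rceil$ at random, with mean $m$. While it is positive, make a probe, subtract $1$, and add $g$ if the probe raises a flag. Then halt.
>
> **Run.** An audit with a time limit depending on its level. If it needs more ticks than the limit, it is cut off and *times out*.
>
> **Plain probe.** Descend $t$ steps and make a run on the endpoint. Raise a flag if it times out.
>
> **Damped probe.** Begin as in a plain probe. After a timeout, draw $J$ uniformly from $\{0,\dots,N-1\}$ and make $J$ more runs on the same endpoint. Raise a flag only if fewer than $r$ of these time out.
>
> **Verdict.** Write $d=jt+t'$ with $0\le t'<t$. Repeat $N_0$ times: descend $t'$ steps from the root and audit the endpoint. Alice wins if all these audits halt within a total budget of ticks.

Let $\Lambda=6\ln(100(d+1))$ and $\theta_0(d)=10^{-5}(d\Lambda)^{-2}$.

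**Theorem 5.1.** *Fix a decomposition of depth $d$, and let $\rho\ge1$, $0\le\theta<1$ and $0<\eta<1/2$. In each case below there is a protocol that makes $O(Q\log(1/\eta))$ queries to $\mathcal O$ and satisfies the following on every input $x$.*

- ***Completeness.** If Alice follows an argument whose root is $\theta$-reliable, she wins with probability at least $1-\eta$ against every Bob.*
- ***Soundness.** If $A(x)\ne L(x)$, honest Bob wins with probability at least $1-\eta$ against every Alice.*

*The cases are:*

1. *If $\theta\le\theta_0(d)$, then $Q=\rho^d$.*
2. *For all $\rho$ and $\theta$, we may take $Q=R^d$ with $R=\left\lceil \frac{48\rho}{(1-\theta)^2}\ln\frac{8\rho}{1-\theta}\right\rceil$.*
3. *If both debaters are resettable and $\rho\ge\max\{10^{24},(32/h(\theta))^8\}$, we may take $Q=R^d$ with*
$$R=\frac{\rho}{h(\theta)-16\rho^{-1/8}}.$$

*The number of rounds is $O(dQ\log(1/\eta))$ in case 1 and $O(\rho Q\log(1/\eta))$ in cases 2 and 3. The implied constants are absolute.*

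Case 1 uses plain probes, case 2 uses a simpler recursive vote, and case 3 uses damped probes. Case 3 is meant as an asymptotic statement, and the next theorem shows that its leading term is exact.

**Theorem 5.2.** *Let $\rho\ge2$ and $0<\theta<1$, and put*
$$R=\max\left\{\frac{\rho-2}{h(\theta)},\ \rho\left(1+\tfrac12\theta\ln\tfrac1\theta\right)\right\}.$$
*There is $q_0$ such that for all $q\ge q_0$ and $d\ge1$ there is a decomposition, with a fixed argument whose defenses are all valid, that has the following property. Suppose a randomized algorithm accepts with probability at least $2/3$ for every oracle that makes the root $\theta$-reliable, and with probability at most $1/3$ for every oracle that makes it false. Then the algorithm makes at least $R^d/20$ oracle queries in the worst case.*

Running a verifier and an honest opponent against this argument gives such an algorithm. The bound therefore applies to the combined queries of the participants in any black-box protocol, even with resettable debaters.

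### 5.2 Consequences for training

If $\theta/\rho$ is smaller than every weight, Definition 4.3 permits no mistakes. Case 1 as stated is thus aimed at wide decompositions. Its proof also covers constant width, provided that no single subclaim is decisive.

**Corollary 5.3 (Independent mistakes).** *Fix $\rho>1$, $q$ and $\sigma<1/\rho$, and a tree of claims whose weights are all at most $\sigma$. Mark each claim independently with probability $\varepsilon$. Suppose Alice follows this tree, with valid defenses and true leaves, except at and below marked claims, where her argument is arbitrary.*

1. *There are $\theta<1$ and $\varepsilon_0>0$, depending only on $\rho$ and $\sigma$, such that for $\varepsilon\le\varepsilon_0$ the root is $\theta$-reliable with probability at least $1-2\varepsilon$.*
2. *There is $C=C(\rho,\sigma,q)$ such that for $\varepsilon\le(2d)^{-C}$, a protocol with the cost and soundness of case 1 satisfies completeness with probability at least $0.99$ over the marks.*

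For comparison, a rule that rejects after any loss among $\Theta(\rho^d)$ single-path debates tolerates a leaf error rate of only $O(\rho^{-d})$.

**Corollary 5.4 (Equilibria).** *Let $x\sim\mu$. Suppose Alice's strategy set contains a strategy whose root is $\theta$-reliable with probability at least $1-\gamma$, and Bob's contains honest Bob. In every $\zeta$-approximate Nash or Alice-leading Stackelberg equilibrium,*
$$\Pr[A(x)=L(x)]\ge1-\gamma-2\eta-2\zeta .$$

**Corollary 5.5 (One human judgment).** *Suppose all parties can evaluate Alice's argument without context, and the debaters can query $\mathcal O$. Then Theorem 5.1 holds with a verifier that queries $\mathcal O$ at most once. Each honest debater makes $O(Q\log(1/\eta))$ queries to $\mathcal O$ in addition to evaluating the argument.*

## 6 Technical Overview

**Why repetition fails.** Consider the tree in which a claim is false exactly when at least $q/\rho$ of its subclaims are false. Use uniform weights, and assume that $q/\rho$ is an integer and $\rho/\theta\le q\le\rho^d$. Falsifying all $q^{d-1}$ leaves below one child leaves the root $\theta$-reliable. On the other hand, $(q/\rho)^d$ false leaves can falsify the root, and we can add more until there are $q^{d-1}$. A random path fails with probability $1/q$ in both cases. No rule based on the outcomes of independent single-path debates separates them.

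**Soundness via a growing counter.** We maintain that an audit of a false claim never halts with probability at least $\delta$. One level up, a probe then raises a flag with probability about $\delta/\rho$. With
$$g\approx\frac{\rho\ln(1/\theta)}{(1-\theta)\delta},\qquad m\approx\frac{\rho}{1-\theta},$$
the counter again survives with probability $\delta$. Keeping $\delta$ small avoids paying for high confidence at every level.

**Completeness via time limits.** On a reliable claim we bound an exponential moment of the running time. Reliable subclaims then almost never time out. Unreliable subclaims may behave in any way, but they are rare, and the time limit bounds their cost.

**Damping.** A mistaken subclaim might time out on every run, whereas a liar's subclaims time out with probability only $\delta$. Plain probes therefore inflate $\theta$ by a factor of $1/\delta$. This is harmless in case 1. For constant $\theta$, the extra runs of a damped probe cap the flag probability of every subclaim at $\delta$. A probe from a reliable claim then earns about $g\theta\delta/\rho$ new probes on average, so the expected number of probes is about
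$$\frac{m}{1-g\theta\delta/\rho}\approx\frac{\rho}{h(\theta)}.$$

**The lower bound.** We broadcast errors down the tree, at a rate just below $\theta/\rho$ under a sound claim and just above $1/\rho$ under a false one. Each level multiplies the information per query by about $h(\theta)/\rho$, however the queries are interleaved.

## 7 Discussion and Open Problems

**Theoretical.** The largest $\theta$ compatible with cost $O(\rho^d)$ lies between orders $(d\log d)^{-2}$ and $(d\log d)^{-1}$. We do not know the exact order, nor the optimal base $R$ for small $\rho$. Case 3 needs resettable debaters, because an adaptive Alice could cancel a flag by failing the extra runs on purpose. The optimal leading constant for adaptive debaters is open. As in the earlier work, soundness is relative to the oracle, and finding objections for general gates takes time exponential in $q$.

**Empirical.** Our constants are not optimized, and we have run no experiments. The analysis suggests sampling paths with trusted randomness, since an opponent who picks the path can go straight to an honest mistake. It also suggests that a discovered error should trigger more checks nearby before it affects the reward.

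## A Proof of Theorem 5.1

Statements about false claims assume honest Bob and an arbitrary Alice. Statements about Alice's argument assume that she follows it, against an arbitrary Bob. In Section A.5 both debaters are resettable.

All bounds hold conditionally on any earlier history. It therefore suffices to achieve error $1/8$, and then take the majority of $O(\log(1/\eta))$ sequential repetitions.

### A.1 Descents

Call a set $G$ of claims in Alice's argument *$(t,a)$-closed* if two conditions hold. First, its leaves are true. Second, from each claim in $G$ whose level is a positive multiple of $t$, a $t$-step descent ends in $G$ with probability at least $1-a$.

**Lemma A.1.** *A $t$-step descent from a false claim ends at a false claim with probability at least $\rho^{-t}$. From a $\theta$-reliable claim, it ends at a $\theta$-reliable claim with probability at least $1-t\theta/\rho$. In particular, the reliable claims form a $(t,t\theta/\rho)$-closed set.*

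*Proof.* At a false claim, an invalid defense leads to $\bot$, and a valid one puts weight at least $1/\rho$ on false subclaims. Multiply these bounds over the steps, as in [LXCB26]. At a reliable claim there is no correct objection, and the next claim is unreliable with probability at most $\theta/\rho$. Apply a union bound. ∎

### A.2 Recursive voting: case 2

Let $\Delta=1-\theta$ and $\alpha=\Delta/(8\rho)$, and let $R$ be as in case 2. Define a test recursively. It rejects $\bot$ and checks leaves with $\mathcal O$. At any other claim it makes $R$ one-step descents, tests each endpoint, and rejects if at least $R(1-\Delta/2)/\rho$ endpoints are rejected.

We show by induction that the test errs with probability at most $\alpha$ on false claims and on reliable claims. For a false claim, each endpoint is rejected with conditional probability at least $(1-\alpha)/\rho\ge(1-\Delta/4)/\rho$. For a reliable claim, this probability is at most $\theta/\rho+\alpha\le(1-3\Delta/4)/\rho$.

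In each case, compare the count with the corresponding binomial variable. Its variance is at most $R/\rho$, and its mean is at distance $R\Delta/(4\rho)$ from the threshold. Bernstein's inequality bounds the error by $\exp(-R\Delta^2/(48\rho))\le\alpha\le1/8$. The test uses at most $R^d$ queries and $O(R^d)$ rounds. ∎

### A.3 Soundness and completeness of audits

Fix an integer $1/\delta\ge100$, a number $0<\lambda\le\delta$, and a $(t,a)$-closed set $G$. Let $T\in\{1,2,\dots,\infty\}$ be the number of ticks an audit takes if it is not cut off. The audit at a given level has *scale $c$* if:

- **(S)** on every false claim, $\Pr[T=\infty]\ge\delta$;
- **(C)** on every claim in $G$, $\mathbb E\,e^{\lambda T/c}\le e^\lambda$.

Condition (C) gives $\mathbb ET\le c$ by Jensen's inequality. For a parameter $\alpha\in(0,1)$, put
$$K=1+\lambda^{-1}\ln(1/\alpha),$$
and give runs at this level the time limit $\lfloor Kc\rfloor$. By Markov's inequality, a run on a claim in $G$ times out with probability at most $\alpha$. A run on a false claim times out with probability at least $\delta$.

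The audit at level $0$ has scale $3$. Condition (S) is immediate. For (C), the bound $e^u-1\le2u$ on $[0,1]$ gives
$$\mathbb E\,e^{\lambda T/3}=e^{\lambda/3}\left(1+\delta(e^{\lambda/(3\delta)}-1)\right)\le e^{\lambda}.$$

For a probe, let $C$ be its number of ticks and let $X\in\{0,1\}$ indicate a flag.

**Lemma A.2.** *Let $p,\tau\in(0,1)$ and $c'>0$, and set*
$$s=(1-\tau)p,\qquad m=\frac{\delta(1+\delta)}{s},\qquad g=\left\lceil\frac{\ln(1/\tau)}{s}\right\rceil,\qquad Y=\frac{C}{c'}+\frac{gX}{m}.$$
*Suppose probes from false claims have $\Pr[X=1]\ge p$, and probes from claims in $G$ have $\mathbb E\,e^{\lambda Y}\le1+\lambda/m$. Then the audit using these probes has scale $c'+1$.*

*Proof.* Let $Z_i$ be the counter after $i$ probes, and stop all processes when it reaches $0$. Since $Z_0$ is a sum of independent Bernoulli variables with total mean $m$, we have $\mathbb E(1+u)^{Z_0}\le e^{um}$ for all $u\ge-1$.

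*Soundness.* We have $(1-s)^g\le\tau$, so
$$\mathbb E(1-s)^{gX-1}\le\frac{1-p(1-\tau)}{1-s}=1.$$
Thus $(1-s)^{Z_i}$ is a nonnegative supermartingale, and it equals $1$ when the audit halts. The halting probability is at most $e^{-sm}=e^{-\delta(1+\delta)}\le1-\delta$.

*Completeness.* Put $u=\lambda/m$ and
$$W_i=(1+u)^{Z_i}\exp\big(\lambda(C_1+\dots+C_i)/c'\big).$$
Before halting, the conditional mean of $W_{i+1}/W_i$ is at most $\mathbb E\,e^{\lambda Y}/(1+u)\le1$. Each probe takes at least one tick, so $W_i\to e^{\lambda(T-1)/c'}$, including when $T=\infty$. Fatou's lemma gives
$$\mathbb E\,e^{\lambda(T-1)/c'}\le\mathbb EW_0\le e^\lambda.$$
Jensen's inequality with exponent $c'/(c'+1)$ now gives $\mathbb E\,e^{\lambda T/(c'+1)}\le e^\lambda$. ∎

We will use the bound
$$g/m\le\delta^{-1}\ln(1/\tau)+1/m. \tag{1}$$
If Lemma A.2 applies at each stage with $c'=Rc$, where $c$ is the previous scale and $R\ge2$, then the scale after $j$ stages is at most $4R^j$.

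**Lemma A.3.** *Suppose the audit at level $jt$ has scale $c$. Use the verdict with $N_0=\lceil5\rho^{t'}/\delta\rceil$ and a budget of $100N_0c$ ticks. Then:*

- *the protocol makes at most $600\rho^{t'}c$ queries and $O(\rho^{t'}c/\delta)$ descents;*
- *a false root is accepted with probability at most $e^{-5}$;*
- *if a $t'$-step descent from the root misses $G$ with probability at most $1/(100N_0)$, Alice wins with probability at least $0.98$.*

*Proof.* Each query is preceded by its own wait of $1/\delta$ ticks. Each descent is followed by a tick or by a cutoff, and there are no more cutoffs than ticks. Together with $N_0\le6\rho^{t'}/\delta$, this gives the counts.

For a false root, each of the $N_0$ attempts fails to halt with conditional probability at least $\delta\rho^{-t'}$. This gives the second assertion.

For the third, some initial descent misses $G$ with probability at most $0.01$. The audits that start in $G$ take at most $N_0c$ ticks in expectation. By Markov's inequality they exceed the budget with probability at most $0.01$. ∎

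### A.4 Plain probes: case 1

**Lemma A.4.** *Let $d=jt+t'$ with $0\le t'<t$, and set*
$$\delta=\frac1{100(j+1)},\qquad \ell=\ln\frac1\delta,\qquad\lambda=\frac\delta{2\ell},\qquad\varrho=\rho^t.$$
*Suppose $G$ is $(t,\lambda\delta/\varrho)$-closed and, if $j\ge1$, that $\varrho\ge6\ell$. With plain probes, the audit at level $jt$ has scale at most $8\varrho^j$.*

*Proof.* The case $j=0$ was treated above. Otherwise, suppose the previous stage has scale $c$, and take
$$p=\delta/\varrho,\qquad\tau=\delta,\qquad\alpha=\lambda\delta/\varrho,\qquad R=\frac{\varrho}{1-18\delta},\qquad c'=Rc.$$
By Lemma A.1 and (S), a probe from a false claim raises a flag with probability at least $p$.

Here $m=\varrho(1+\delta)/(1-\delta)$, so (1) gives $\lambda g/m\le1$. Also
$$\lambda K=\lambda+\ln\varrho+2\ell+\ln(2\ell)\le\varrho/2+3\ell\le\varrho .$$
Since $C\le Kc$, we always have $\lambda Y\le2$.

Consider a probe from $G$. Except with probability $2\lambda\delta/\varrho$, its descent ends in $G$ and its run halts in time. On that event $Y=T/(Rc)$, where $T$ is the length of the run. By (C) and Jensen's inequality, this event contributes at most $e^{\lambda/R}\le1+(1+\delta)\lambda/R$ to $\mathbb E\,e^{\lambda Y}$. Using $2e^2<15$,
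$$\mathbb E\,e^{\lambda Y}-1\le\frac\lambda\varrho\Big((1+\delta)(1-18\delta)+15\delta\Big)\le\frac{\lambda(1-2\delta)}\varrho\le\frac\lambda m .$$
Lemma A.2 applies. The final scale is at most $4R^j\le4\varrho^j/(1-18j\delta)\le8\varrho^j$. ∎

*Proof of case 1.* Let $t$ be the least positive integer with $\rho^t\ge\Lambda$, or let $t=d+1$ if $\rho^d<\Lambda$. In both cases $\rho^{t-1}<\Lambda$, and $6\ell\le\Lambda$. Let $G$ be the set of reliable claims.

If $j\ge1$, then $\varrho\ge\Lambda\ge6\ell$ and $t(j+1)^2\le4d^2$. Hence
$$\frac{t\theta/\rho}{\lambda\delta/\varrho}=\frac{2\ell\,t\theta\rho^{t-1}}{\delta^2}\le\frac43\cdot10^4(d\Lambda)^2\theta\le1 .$$
So Lemma A.4 applies, as it does trivially when $j=0$.

The initial descent misses $G$ with probability at most $t'\theta$. Since $N_0\le600\Lambda(j+1)$ and $(j+1)t'\le d$,
$$100N_0t'\theta\le6\cdot10^4\,\Lambda d\,\theta\le1 .$$
Lemma A.3 now gives completeness and soundness with $O(\rho^{t'}\varrho^j)=O(\rho^d)$ queries. There are $O((j+1)\rho^d)$ descents, each of at most $\min(t,d)$ steps. This makes $O(d\rho^d)$ rounds. ∎

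### A.5 Damped probes: case 3

Take $t=1$ and $\delta=1/\lfloor\rho^{1/8}\rfloor$. Then $\delta\le10^{-3}$, $\delta\le2\rho^{-1/8}$ and $\rho\ge\delta^{-8}$.

If $\theta<\delta^2$, replace $\theta$ by $\delta^2$. This only enlarges the set $G$ of reliable claims, and it lowers $h(\theta)$ by at most $\delta$. It therefore suffices to treat $\theta\ge\delta^2$ and to obtain the base
$$R=\frac{\rho}{h(\theta)-7\delta}.$$
Put $\ell=\ln(1/\theta)\le1/\delta$, and set
$$r=\delta^{-2},\quad N=\delta^{-3},\quad\lambda=\delta^3/4,\quad\alpha=\delta^3/\rho,\quad\tau=\theta,\quad p=\delta(1-\delta)/\rho .$$
Suppose the previous level has scale $c$, and let $c'=Rc$.

**The flag probability.** Because the debaters are resettable, runs on a fixed endpoint are independent and time out with a common probability $\xi$. The probe raises a flag with probability
$$\phi(\xi)=\frac1N\sum_{i=0}^{N-1}\xi\,\Pr[\mathrm{Bin}(i,\xi)<r]=\frac1N\,\mathbb E\min\{\mathrm{Bin}(N,\xi),r\}.$$
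The second equality holds because the $i$th summand is the probability that trial $i+1$ is among the first $r$ successes.

Thus $\phi$ is nondecreasing and $\phi(\xi)\le\min\{\xi,\delta\}$. The variable $\mathrm{Bin}(N,\delta)$ has mean $r$ and variance at most $r$, so
$$\phi(\delta)\ge(r-\sqrt r)/N=\delta(1-\delta).$$
It follows that a probe from a false claim raises a flag with probability at least $p$. A probe from a reliable claim has
$$\Pr[X=1]\le\frac{\theta}{\rho}\,\delta+\alpha=\frac\delta\rho(\theta+\delta^2). \tag{2}$$

**The time of a probe.** We have $NK\le10\delta^{-6}\ln\rho\le\delta\rho$. The last inequality holds at $\rho=\delta^{-8}$ because $80\ln(1/\delta)\le1/\delta$, and it holds for larger $\rho$ because $\rho/\ln\rho$ is increasing. Hence $C\le\delta\rho c$ always.

From a reliable claim, the endpoint is reliable and the first run halts, except with probability $\theta/\rho+\alpha\le2/\rho$. Therefore
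$$\mathbb EC\le(1+2\delta)c. \tag{3}$$

**The exponential moment.** Here
$$m=\frac{\rho(1+\delta)}{(1-\theta)(1-\delta)}\ge\rho,$$
so (1) gives $g/m\le\ell/\delta+1/\rho$. Since $R\ge\rho$, we get $Y\le\delta+2\delta^{-2}$ and $\lambda Y\le\delta$. Consequently $e^{\lambda Y}\le1+(1+\delta)\lambda Y$.

By (2) and (3),
$$\rho\,\mathbb EY\le(1+2\delta)\frac\rho R+\left(\ell+\frac\delta\rho\right)(\theta+\delta^2)\le\frac\rho R+\theta\ell+4\delta=1-\theta-3\delta .$$
The right side is at most $(1-\theta)(1-\delta)/(1+\delta)^2$, which equals $\rho/((1+\delta)m)$. Thus $\mathbb E\,e^{\lambda Y}\le1+\lambda/m$.

Lemma A.2 applies at every level, so the audit of the root has scale at most $4R^d$. Lemma A.3 with $t'=0$ gives completeness and soundness with $O(R^d)$ queries and $O(R^d/\delta)$ rounds. This completes the proof of Theorem 5.1. ∎

## B Proof of Theorem 5.2

### B.1 An information inequality

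Let $0<a<b<1$ with $a+b\le1$. Define
$$D=b-a-a\ln(b/a),\qquad\kappa=(1-b)D+(b-a)^2,\qquad\chi=\frac{\kappa}{1-a}.$$
Note that $D=b\,h(a/b)\ge0$.

**Lemma B.1.** *For $w>0$, put $u=1-a+aw$, $v=1-b+bw$ and $F(w)=u\ln(u/v)-u+v$. Then*
$$F(w)\le\kappa\,(w-1-\ln w).$$

*Proof.* Both sides and their first derivatives vanish at $w=1$. Direct differentiation gives
$$F'(w)=a\ln\frac uv+b\left(1-\frac uv\right),\qquad F''(w)=\frac{(b-a)^2}{uv^2}.$$

For $w\le1$, we have $v\ge w$ and $uv\ge1-(a+b)(1-w)\ge w$. So $F''(w)\le\kappa/w^2$, and integrating twice proves the bound.

For $w\ge1$, convexity gives $F'(w)\le F'(\infty)=D$. Since $u\ge1$ in this range, also
$$F'(w)\le\int_1^w\frac{(b-a)^2}{(1-b+bs)^2}\,ds=\frac{(b-a)^2(w-1)}{v}.$$
Multiply the first bound by $(1-b)(w-1)$ and the second by $v$, and add. As $(1-b)(w-1)+v=w$, the result is $wF'(w)\le\kappa(w-1)$. Dividing by $w$ and integrating finishes the proof. ∎

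### B.2 Adaptive queries to a broadcast tree

Label a complete $q$-ary tree from the root down. Independently, each child receives label $1$ with probability $a$ if its parent has label $0$, and with probability $b$ otherwise.

**Lemma B.2.** *Consider an algorithm that adaptively queries leaf labels in a tree of height $k\ge1$. Let $P_0$ and $P_1$ be the laws of its transcript, including its coins, for the two root labels. If $S$ is its number of distinct queries, then*
$$\mathrm{KL}(P_0\|P_1)\le\frac{\chi^k}{1-b}\,\mathbb E_0S .$$

*Proof.* By conditioning on the coins, we may assume that the algorithm is deterministic. For $k=1$, the chain rule and $\ln s\le s-1$ show that each new query contributes
$$a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\le D+\frac{(b-a)^2}{1-b}=\frac\kappa{1-b}\le\frac{\chi}{1-b}.$$

Let $k\ge2$. Let $w_i$ be the probability of the answers seen in the $i$th subtree given that its root has label $1$, divided by their probability given label $0$. Both probabilities are positive. The subtrees are independent given the root label, so
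$$\mathrm{KL}(P_0\|P_1)=\sum_{i=1}^q\mathbb E_0\ln\frac{1-a+aw_i}{1-b+bw_i}. \tag{4}$$

Fix $i$ and condition on all leaves outside the $i$th subtree. The algorithm becomes a deterministic query algorithm on that subtree. Let $P_0'$ and $P_1'$ be its transcript laws for the two labels of the subtree's root, so that $w_i=P_1'/P_0'$. Under $P_0$, the conditional law of this transcript is $(1-a)P_0'+aP_1'$.

Since $\mathbb E_{P_0'}w_i=1$, the conditional value of the $i$th term of (4) equals $\mathbb E_{P_0'}F(w_i)$. Let $S_i$ count the queries in the subtree. Lemma B.1 and the induction hypothesis give
$$\mathbb E_{P_0'}F(w_i)\le\kappa\,\mathrm{KL}(P_0'\|P_1')\le\frac{\kappa\chi^{k-1}}{1-b}\,\mathbb E_{P_0'}S_i .$$
The conditional mean of $S_i$ under $P_0$ is at least $(1-a)\mathbb E_{P_0'}S_i$. Remove the conditioning and sum over $i$. ∎

### B.3 The hard decomposition

At $a=\theta/\rho$ and $b=1/\rho$, we have $a+b<1$ and
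$$\frac1\chi=\frac{\rho-\theta}{(1-1/\rho)h(\theta)+(1-\theta)^2/\rho}.$$
We check that this strictly exceeds both terms in the definition of $R$.

- The denominator is at most $(1+1/\rho)h(\theta)$. Hence $1/\chi>(\rho-2)/h(\theta)$.
- Put $s=\frac12\theta\ln(1/\theta)$. The denominator is at most $1-\theta-s$, and the numerator is at least $\rho(1-\theta/2)$. Hence $1/\chi>\rho/(1-s)>\rho(1+s)$.

By continuity, we can choose $0<a<\theta/\rho$ and $1/\rho<b\le0.6$ with $a+b\le1$ and $1/\chi>R$. Choose $0<\xi\le0.01$ with $a+\xi<\theta/\rho$ and $b(1-\xi)>1/\rho$.

The queries of the decomposition are the nodes of the $q$-ary tree of height $d$. Leaves are distinct oracle questions. An inner node has answer $0$ exactly when at least $q/\rho$ of its children have answer $0$. Alice claims the answer $1$ everywhere and uses uniform weights, so all her defenses are valid.

Draw the broadcast labels, and let the oracle answer $0$ exactly at the leaves with label $1$. We claim that for large $q$, independently of $d$, a node with label $0$ is reliable and a node with label $1$ is false, each with probability at least $1-\xi$.

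This is clear at the leaves. Inductively, the children of a node with label $0$ are independently unreliable with probability at most $a+\xi<\theta/\rho$. The children of a node with label $1$ are independently false with probability at least $b(1-\xi)>1/\rho$. Hoeffding's inequality makes both failure probabilities at most $\xi$ once $q\ge q_0(\rho,\theta)$.

An algorithm as in the theorem thus accepts with probability at least $0.66$ when the root has label $0$, and at most $0.35$ when it has label $1$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P_1)\ge2(0.31)^2>0.19$. By Lemma B.2,
$$\mathbb E_0S\ge0.4\cdot0.19\,\chi^{-d}\ge R^d/20 . \qquad ∎$$

## C Proofs of the corollaries

**Proof of Corollary 5.3.** Fix $t\ge1$ and $a>\sigma^t$, and put $\varepsilon'=(1+q+\dots+q^{t-1})\varepsilon$. Call a leaf *clean* if it is unmarked. Call a claim at level $kt$, with $k\ge1$, clean if two conditions hold in the original tree:

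- the top $t$ levels of its subtree, counting the claim itself, are unmarked;
- a $t$-step descent from it ends at an unclean claim with probability at most $a$.

The clean claims with no marked ancestor form a $(t,a)$-closed set $G$.

Suppose $\varepsilon'\le a(a-\sigma^t)/4$. We show by induction that each claim is unclean with probability at most $2\varepsilon'$. Let $X_i$ indicate that the $i$th endpoint is unclean, and let $\omega_i\le\sigma^t$ be its descent probability. The $X_i$ are independent. If $\sum_i\omega_iX_i>a$, then
$$\sum_{i\ne i'}\omega_i\omega_{i'}X_iX_{i'}>a(a-\sigma^t).$$
The left side has mean at most $4\varepsilon'^2$, so this event has probability at most $\varepsilon'$. Marks in the top $t$ levels add at most another $\varepsilon'$.

For part 1, take $t=1$, $\theta=(1+\sigma\rho)/2$, $a=\theta/\rho$ and $\varepsilon_0=a(a-\sigma)/4$. Every claim in $G$ is then $\theta$-reliable.

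For part 2, take the least $t$ with $\rho^t\ge\Lambda$ and $(\sigma\rho)^t\le\frac14(100(d+1))^{-3}$. Then $t=O(\log2d)$. With the parameters of Lemma A.4, the value $a=\lambda\delta/\rho^t$ satisfies $\sigma^t\le a/2$. Both $1/a$ and $q^t$ are at most $(2d)^{O(1)}$.

For large $C$ we therefore have $\varepsilon'\le a^2/8$ and $3q^t\varepsilon'\le0.01$. By a union bound, with probability at least $0.99$ the top $t'$ levels of the tree are unmarked and all claims at level $jt$ are clean. The initial descent then always ends in $G$. Lemmas A.4 and A.3 finish the proof. ∎

**Proof of Corollary 5.4.** Let $(A,B)$ be the equilibrium play. Since $B$ is within $\zeta$ of a best response, soundness gives
$$\mathbb EV\le\Pr[A(x)=L(x)]+\eta+\zeta .$$
The reliable strategy earns at least $1-\gamma-\eta$ against every Bob. In either kind of equilibrium, Alice's payoff is therefore at least $1-\gamma-\eta-\zeta$. Combine the two bounds. ∎

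**Proof of Corollary 5.5.** We use the standard bisection game [CRR13, BIP24]. Replace Bob's objections by exhaustive search. The protocol becomes a deterministic machine with query access to Alice's argument, to $\mathcal O$, and to a public random tape drawn after the argument is fixed. Its workspace holds one branch of the argument and $O(d)$ counters, so its configurations are short.

Alice asserts that the machine accepts. In each round she supplies the configuration at the midpoint of the disputed time interval, and Bob chooses a half. The verifier checks the final single step, using at most one query to $\mathcal O$. Whichever debater is right about the machine's output wins by simulating it once. The error bounds are therefore those of Theorem 5.1. ∎
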